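\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for\\ Weighted Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Gaussian process bandits whose reward function drifts inside a reproducing kernel Hilbert space, and give a short, self-contained proof of the dynamic regret bound stated by \citet{deng} for their algorithm WGP-UCB. The drift is handled by one application of the Cauchy--Schwarz inequality, and the predictive variances by one determinant recursion. The original proof relies on a time-uniform concentration inequality that is now known to be false, and the known repair enlarges the confidence radius. We keep the original radius, and so prove the theorem for the original algorithm with no additional logarithm. The same argument gives a bound that needs no kernel approximation, and lowers the exponent of the information gain in the tuned regret from $7/8$ to $3/4$.
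\end{abstract}

\section{Introduction}

In bandit optimization, a learner collects rewards from an unknown function and sees only noisy values at the points it chooses. Linear bandits \citep{abbasi} take this function to be linear. Gaussian process (GP) bandits \citep{srinivas,chowdhury} let it be any element of a ball in a reproducing kernel Hilbert space (RKHS). If the function also drifts, the learner has to forget old data, which it can do by restarting, by keeping a window, or by discounting. \citet{deng} brought discounting to the RKHS setting with the algorithm WGP-UCB. Their main result, Theorem~4, bounds its dynamic regret.

Their proof is long. It expands the kernel by Mercer's theorem, introduces a surrogate reward function, and cuts the past at an artificial window. Inside the window it needs an operator-norm estimate and a second potential argument. It then transfers both potential arguments from approximate features by perturbing inverse kernel matrices.

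The proof also has a gap. Its Lemmas~10 and~11 assert that the normalized, discounted noise stays below a bounded threshold at all times, and \citet{wu} showed that this fails already for one arm with Gaussian noise. A union bound restores validity, but it replaces $\log(1/\delta)$ by $\log(T/\delta)$ both in the algorithm and in the regret. To our knowledge, the theorem has had no complete proof in its stated form.

\medskip\noindent\textbf{Contributions.}
First, we prove the stated theorem without the Mercer expansion, the surrogate, the window, the operator-norm estimate, the second potential argument or the matrix perturbation. We use no lemma of \citet{deng} and quote no concentration theorem.

Second, we close the gap without changing the algorithm. The confidence interval is allowed to fail, and an elementary determinant inequality (Lemma~\ref{lem:exchange}) shows that it fails by very little on average. This is the only ingredient that we add.

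Third, the shorter proof gives more. Its drift term contains neither a dimension nor an information gain, it uses only the sup-norm variation of the rewards, and it also covers kernels with no good finite-dimensional approximation.

\medskip\noindent\textbf{Related Work.}
\citet{russac} introduced discounted linear bandits. The two Gram operators and the finite-dimensional determinant recursion used below come from their work. \citet{zhao} corrected the drift analysis in this line of work. The closest simplification is due to \citet{wang23,wang26}, who removed the artificial window for parametric models and obtained the exponent $3/4$ of the dimension. We follow them in summing the drift against geometric weights. Their analysis is finite-dimensional, and their drift bound carries the square root of the dimension. We avoid that factor by applying Cauchy--Schwarz to scalar errors, as is done for misspecified models \citep{zanette,bogunovic}.

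For the noise, we use the method of mixtures \citep{pena,abbasi} at a fixed time. \citet{werge} and \citet{wu} combine the fixed-time bound with a union bound. In a Bayesian model of drift, \citet{mandl} instead pay for confidence failures round by round and apply Markov's inequality to the total. We use the same accounting, and Lemma~\ref{lem:exchange} makes it affordable at the prescribed radius. The proof of that lemma exchanges design points, a classical device in optimal design \citep{fedorov}.

Restarts and windows for GP bandits are analyzed by \citet{zhou}. Other algorithms attain a better dependence on $T$ \citep{hong,iwazaki}; our subject is the analysis of WGP-UCB.

\section{Problem Statement and Preliminaries}

In round $t$ the learner picks $x_t$ in a compact set $D\subset\Real^d$ and observes $y_t=f_t(x_t)+\epsilon_t$. Given the past and $x_t$, the noise is $R$-sub-Gaussian: the conditional mean of $e^{u\epsilon_t}$ is at most $e^{u^2R^2/2}$ for all $u\in\Real$. With $x_t^*$ a maximizer of $f_t$, the dynamic regret is $R_T=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big)$.

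\medskip\noindent\textbf{Regularity Assumptions.}
The functions $f_t$ are fixed elements of the RKHS $H$ of a continuous kernel $k$ on $D$, with $\|f_t\|_H\le B$ and $\kappa:=\max_x k(x,x)\in(0,1]$. In particular $H$ is separable. We put $\varphi(x)=k(x,\cdot)$, so that $f(x)=\langle f,\varphi(x)\rangle$.

\medskip\noindent\textbf{Time-varying Budget.}
Let $\Delta_t=\sup_x|f_{t+1}(x)-f_t(x)|$. We assume $\sum_{t<T}\Delta_t\le B_T$. Since $\Delta_t\le\|f_{t+1}-f_t\|_H$, this follows from the RKHS-norm budget of \citet{deng}.

\medskip\noindent\textbf{Conventions.}
We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the regularization parameter $\lambda>0$ and on $\kappa$. For the squared exponential and Mat\'ern kernels, $\kappa=1$. Let $\|v\|_A^2=\langle v,Av\rangle$, and let $vv^\top$ be the operator $u\mapsto\langle v,u\rangle v$. We take determinants only of finite-rank perturbations of the identity, so the usual matrix identities apply. In particular, for positive definite $A$,
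\begin{equation}\label{eq:rankone}
\det(A+vv^\top)=\big(1+\|v\|_{A^{-1}}^2\big)\det A .
\end{equation}

\section{Weighted Gaussian Process Regression}

Fix a discount factor $\eta\in(0,1)$, and let $\tau=1/(1-\eta)$ be the effective length of memory. From $1-\eta\le\log(1/\eta)\le1/\eta-1$ we get
\begin{equation}\label{eq:tau}
\log(1/\eta)\ge1/\tau,\qquad \eta^{\tau-1}\ge1/e .
\end{equation}
At time $t$, WGP-UCB performs kernel ridge regression with weights $\eta^{-s}$ and regularizer $\lambda\eta^{-t}$. Equivalently, it performs GP regression with noise variance $\lambda\eta^{s-t}$ on observation $s$. Define
\[
V_t=I+\frac1\lambda\sum_{s=1}^t\eta^{t-s}\varphi(x_s)\varphi(x_s)^\top,\qquad
U_t=I+\frac1\lambda\sum_{s=1}^t\eta^{2(t-s)}\varphi(x_s)\varphi(x_s)^\top ,
\]
so that $I\preceq U_t\preceq V_t$. In feature form, the posterior mean and standard deviation are
\[
\tilde\mu_t=\frac1\lambda V_t^{-1}\sum_{s=1}^t\eta^{t-s}y_s\varphi(x_s),\qquad
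\tilde\sigma_t(x)=\|\varphi(x)\|_{V_t^{-1}}\le1 .
\]
The double-weighted maximum information gain is $\bar\gamma_t=\max\frac12\log\det U_t$. As usual, the maximum is over all $x_1,\dots,x_t\in D$, with repetitions allowed. Adding a point at the start of a sequence adds a positive semidefinite term to the operator. Hence $\bar\gamma_t$ is nondecreasing, and
\begin{equation}\label{eq:gammalow}
\bar\gamma_T\ge\bar\gamma_1=\tfrac12\log(1+\kappa/\lambda)\gtrsim1 .
\end{equation}

\noindent\textbf{Algorithm.}
Given $\delta\in(0,1)$, WGP-UCB plays, for $t=0,1,\dots$,
\[
x_{t+1}\in\arg\max_{x\in D}\ \tilde\mu_t(x)+\beta_t\tilde\sigma_t(x),\qquad
\beta_t=B+\frac{R}{\sqrt\lambda}\,b_t,\qquad b_t=\sqrt{2\log(1/\delta)+2\bar\gamma_t}.
\]
The analysis has two steps: \textbf{(I)} bound the prediction error, and \textbf{(II)} sum the predictive variances.

\section{Confidence Bounds}

We begin step \textbf{(I)} with a deterministic fact. A design that leaves a large variance at some point is far from maximizing the determinant.

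\begin{lemma}\label{lem:exchange}
For every $t\ge1$ and all $x_1,\dots,x_t,x\in D$,
\[
\tilde\sigma_t^2(x)\,\det U_t\ \lesssim\ \frac{(1+2\bar\gamma_t)\,e^{2\bar\gamma_t}}{\min\{t,\tau\}} .
\]
\end{lemma}

The size of the noise is governed by the realized determinant $\det U_t$, whereas $\beta_t$ is built from the largest possible one, $e^{2\bar\gamma_t}$. So the radius has slack whenever some variance is large, which is when a failure would be expensive. This leads to the following bound, which needs no exceptional event.

\begin{theorem}\label{thm:conf}
For each $t\ge1$ there is a random variable $\xi_t\ge0$ with $\E\xi_t\lesssim\delta R/\sqrt{\min\{t,\tau\}}$ such that, almost surely, for all $x\in D$,
\begin{equation}\label{eq:conf}
|\tilde\mu_t(x)-f_{t+1}(x)|\le\beta_t\tilde\sigma_t(x)+\rho_t+\xi_t,
\qquad\text{where}\quad
\rho_t=\sqrt{\frac\tau\lambda}\,\sum_{p=1}^t\eta^{(t-p)/2}\Delta_p .
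\end{equation}
\end{theorem}

\noindent\textbf{Proof Sketch for Theorem~\ref{thm:conf}.}
The error is a sum of regularization, noise and drift terms, and Cauchy--Schwarz bounds each of them. The variable $\xi_t$ is the amount by which the noise bound exceeds its share of the radius. Lemma~\ref{lem:exchange} bounds it by a small multiple of the usual Gaussian mixture, whose mean is at most one. Appendix~\ref{app:conf} contains the full proofs of both results.

\section{Dynamic Regret}

\noindent\textbf{Kernel approximation.}
The bound of \citet{deng} is expressed through quadrature Fourier features. We allow any map $\breve\varphi:D\to\Real^{2m}$, $m\ge1$, with
\[
\sup_{x,x'}|k(x,x')-\breve\varphi(x)^\top\breve\varphi(x')|\le\varepsilon_m .
\]
As in their paper, $\breve\gamma_t=\frac12\log\det\big(I+\lambda^{-1}\sum_{s\le t}\eta^{t-s}\breve\varphi(x_s)\breve\varphi(x_s)^\top\big)$ is evaluated at the points played.

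\medskip\noindent\textbf{Bounding the sum of predictive variance.}
Step \textbf{(II)} is the next lemma, proved in Appendix~\ref{app:var}. The original theorem needs only the first entry of the minimum. The second involves no approximation.

\begin{lemma}\label{lem:var}
For all $x_1,\dots,x_T\in D$,
\[
\sum_{t=1}^T\tilde\sigma_{t-1}^2(x_t)\ \lesssim\ \Lambda_T:=\min\Big\{\breve\gamma_T+mT\log(1/\eta)+T\tau\varepsilon_m,\ \ \bar\gamma_T(1+T/\tau)\Big\}.
\]
\end{lemma}

\noindent\textbf{Regret bound of WGP-UCB.}
Inequality \eqref{eq:original} below is Theorem~4 of \citet{deng}. Their statement leaves the index of $\breve\gamma_t$ free, and our proof covers every choice of it.

\begin{theorem}\label{thm:regret}
Let $T\ge1$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, WGP-UCB satisfies
\begin{equation}\label{eq:main}
R_T\lesssim\beta_T\sqrt{T\Lambda_T}+\tau^{3/2}B_T .
\end{equation}
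On the same event, for every integer $c\ge1$,
\begin{equation}\label{eq:original}
\begin{aligned}
R_T\lesssim{}&\beta_T\sqrt{T\breve\gamma_T+mT^2\log(1/\eta)}+c^{3/2}B_T\sqrt{\breve\gamma_t+mc\log(1/\eta)}\\
&+\frac{B\eta^c}{1-\eta}\,T+B_T\frac{c^2\sqrt{\varepsilon_m}}{1-\eta}+\frac{\beta_TT\sqrt{\varepsilon_m}}{1-\eta}.
\end{aligned}
\end{equation}
\end{theorem}

\noindent\textbf{Proof Sketch for Theorem~\ref{thm:regret}.}
The regret of a round is at most twice the right side of \eqref{eq:conf} at the point played. We sum its three terms by Lemma~\ref{lem:var}, a geometric series and Markov's inequality, respectively. This gives \eqref{eq:main}, which implies \eqref{eq:original} when $c\ge\tau-1$. For smaller $c$, \eqref{eq:original} is trivial. The details are in Appendix~\ref{app:regret}.

\medskip\noindent\textbf{Order analysis of regret bound.}
Treat $B,R,\delta$ as constants, and let $g$ be a number with $g\ge\bar\gamma_T$. One may take any deterministic bound on the quantity $\dot\gamma_T=\max\{\bar\gamma_T,\breve\gamma_T\}$ of \citet{deng}. One may also take the unweighted maximum information gain, which does not depend on $\eta$.

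\begin{corollary}\label{cor:order}
For each choice of $\eta$ below, provided $1/T\le1-\eta<1$, the stated bound holds with probability at least $1-\delta$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
 & 1-\eta & R_T\\ \hline
B_T\text{ known} & g^{-1/4}B_T^{1/2}T^{-1/2} & O\big(g^{7/8}B_T^{1/4}T^{3/4}\big)\\
B_T\text{ unknown} & g^{-1/4}T^{-1/2} & O\big(g^{7/8}(1+B_T)T^{3/4}\big)\\ \hline
B_T\text{ known} & g^{-1/2}B_T^{1/2}T^{-1/2} & O\big(g^{3/4}B_T^{1/4}T^{3/4}\big)\\
B_T\text{ unknown} & g^{-1/2}T^{-1/2} & O\big(g^{3/4}(1+B_T)T^{3/4}\big)
\end{array}
\]
\end{corollary}

\begin{remark}
The first two rows give Corollary~5 of \citet{deng}. Their calculation tacitly uses $(1-\eta)T\gtrsim1$, and also $B_T\gtrsim1$ when $B_T$ is unknown. Some restriction is needed, since the regret does not vanish as $B_T\to0$. The last two rows extend to kernels the exponent $3/4$ that \citet{wang23} obtained for linear bandits.
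\end{remark}

\section{Conclusion}

The regret bound of WGP-UCB holds as originally stated, although the time-uniform inequality behind its first proof does not. It follows from a direct error decomposition, a determinant recursion and an exchange of design points. The last step uses that the radius contains the \emph{maximum} information gain. We do not know whether the bound survives if the algorithm uses the realized information gain instead.

\appendix

\section{Proof of Confidence Bounds}\label{app:conf}

\subsection{Proof of Lemma~\ref{lem:exchange}}

We replace the least informative recent points by $x$. Put $\Gamma=2\bar\gamma_t$ and $\ell_s=\lambda^{-1}\eta^{2(t-s)}\|\varphi(x_s)\|_{U_t^{-1}}^2$. Since $1-1/u\le\log u$,
\[
\sum_{s=1}^t\ell_s=\tr(I-U_t^{-1})\le\log\det U_t\le\Gamma .
\]
Let $n=\min\{t,\lfloor\tau\rfloor\}$ and $j=\lfloor n/(2+2\Gamma)\rfloor$. Among the last $n$ indices, let $J$ consist of the $j$ with the smallest $\ell_s$. Then $\sum_{s\in J}\ell_s\le j\Gamma/n\le1/2$.

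Let $U'$ be $U_t$ with the terms $s\in J$ deleted. The operator $P=U_t^{-1/2}(U_t-U')U_t^{-1/2}$ is positive semidefinite with trace $\sum_{s\in J}\ell_s$, so
\[
\det U'/\det U_t=\det(I-P)\ge1-\tr P\ge1/2 .
\]
Now put $x$ in every position $s\in J$. By \eqref{eq:tau}, each of these positions has weight $\eta^{2(t-s)}\ge e^{-2}$. The definition of $\bar\gamma_t$, identity \eqref{eq:rankone} and $U'\preceq V_t$ give
\[
e^\Gamma\ge\det\Big(U'+\frac{j}{e^2\lambda}\varphi(x)\varphi(x)^\top\Big)
\ge\frac12\Big(1+\frac{j\,\tilde\sigma_t^2(x)}{e^2\lambda}\Big)\det U_t
\gtrsim(1+j)\,\tilde\sigma_t^2(x)\det U_t ,
\]
where the last step uses $\tilde\sigma_t(x)\le1$. Finally, $1+j\ge n/(2+2\Gamma)$ and $n\ge\frac12\min\{t,\tau\}$. \qed

\subsection{Proof of Theorem~\ref{thm:conf}}

Fix $t\ge1$ and define
\[
S=\frac1{R\sqrt\lambda}\sum_{s=1}^t\eta^{t-s}\epsilon_s\varphi(x_s),\qquad
Z=\|S\|_{U_t^{-1}},\qquad
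\xi_t=\frac R{\sqrt\lambda}\,(Z-b_t)_+\max_{x\in D}\tilde\sigma_t(x).
\]
If $R=0$, the noise vanishes almost surely and we set $S=0$.

\medskip\noindent\textbf{The error.}
Fix $x$ and let $h=V_t^{-1}\varphi(x)\in H$. Then
\begin{equation}\label{eq:h}
\tilde\sigma_t^2(x)=\|h\|_{V_t}^2=\|h\|_H^2+\frac1\lambda\sum_{s=1}^t\eta^{t-s}h(x_s)^2 .
\end{equation}
Subtracting $f_{t+1}(x)=\langle f_{t+1},V_th\rangle$ from $\tilde\mu_t(x)=\lambda^{-1}\sum_s\eta^{t-s}y_sh(x_s)$ gives
\[
\tilde\mu_t(x)-f_{t+1}(x)=-\langle f_{t+1},h\rangle+\frac R{\sqrt\lambda}\langle S,h\rangle+\frac1\lambda\sum_{s=1}^t\eta^{t-s}h(x_s)\,(f_s-f_{t+1})(x_s).
\]
Since $\|h\|_H\le\|h\|_{U_t}\le\tilde\sigma_t(x)$, the first two terms contribute at most
\[
\big(B+RZ/\sqrt\lambda\big)\tilde\sigma_t(x)\le\beta_t\tilde\sigma_t(x)+\xi_t
\]
in absolute value. In the third term, $|f_s-f_{t+1}|\le\sum_{p=s}^t\Delta_p$. By Cauchy--Schwarz and \eqref{eq:h}, its absolute value is at most
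\[
\sum_{p=1}^t\frac{\Delta_p}\lambda\sum_{s=1}^p\eta^{t-s}|h(x_s)|
\le\tilde\sigma_t(x)\sum_{p=1}^t\Delta_p\Big(\frac1\lambda\sum_{s=1}^p\eta^{t-s}\Big)^{1/2}\le\rho_t .
\]
This proves \eqref{eq:conf}.

\medskip\noindent\textbf{The Gaussian mixture.}
Let $M=e^{Z^2/2}/\sqrt{\det U_t}$. We recall the standard proof that $\E M\le1$. For fixed $\theta\in H$, applying the sub-Gaussian condition for $s=t,\dots,1$ in turn gives
\[
\E\exp\Big(\langle\theta,S\rangle-\tfrac12\langle\theta,(U_t-I)\theta\rangle\Big)\le1 .
\]
Integrate $\theta$ against the standard Gaussian on the span of the first $N$ vectors of an orthonormal basis of $H$. Completing the square gives $\E M^{(N)}\le1$, where $M^{(N)}$ is $M$ computed from the projections of the $\varphi(x_s)$ onto that span. As the spans exhaust $H$, we have $M^{(N)}\to M$ pointwise, and Fatou's lemma gives $\E M\le1$.

\medskip\noindent\textbf{The mean of $\xi_t$.}
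For $u,b\ge0$ we have $(1+b)u\le1+bu+u^2/2\le e^{bu+u^2/2}$. Take $b=b_t$ and $u=Z-b_t$ when this is positive. Since $1+b_t\ge\sqrt{1+2\bar\gamma_t}$, we obtain in all cases
\[
(Z-b_t)_+\le\frac{e^{(Z^2-b_t^2)/2}}{1+b_t}\le\delta M\left(\frac{\det U_t}{(1+2\bar\gamma_t)\,e^{2\bar\gamma_t}}\right)^{1/2}.
\]
Lemma~\ref{lem:exchange} now gives $\xi_t\lesssim\delta RM/\sqrt{\min\{t,\tau\}}$. Taking expectations finishes the proof. \qed

\section{Proof of Regret Bound}

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $a\in(0,1)$, and let $v_1,\dots,v_T$ be vectors with $\|v_t\|^2\le2$. Put
\[
A_t=I+\frac1\lambda\sum_{s=1}^ta^{t-s}v_sv_s^\top,\qquad L_t=\log\det A_t,\qquad A_t'=aA_{t-1}+(1-a)I .
\]
Then $A_t=A_t'+\lambda^{-1}v_tv_t^\top$ and $I\preceq A_t'\preceq A_{t-1}$. As $u\lesssim\log(1+u/\lambda)$ on $[0,2]$, identity \eqref{eq:rankone} gives
\begin{equation}\label{eq:step}
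\|v_t\|_{A_{t-1}^{-1}}^2\lesssim L_t-\log\det A_t' .
\end{equation}

\noindent\textbf{First bound.}
We may assume $\varepsilon_m\le1$, since the sum in the lemma is at most $T$. Take $v_t=\breve\varphi(x_t)$ and $a=\eta$, and write $\breve\sigma_t^2(x)=\|\breve\varphi(x)\|_{A_t^{-1}}^2\le2$. From $A_t'\succeq\eta A_{t-1}$ we get $\log\det A_t'\ge L_{t-1}-2m\log(1/\eta)$. So \eqref{eq:step} telescopes to
\[
\sum_{t=1}^T\breve\sigma_{t-1}^2(x_t)\lesssim\breve\gamma_T+mT\log(1/\eta).
\]
It remains to compare $\tilde\sigma_t$ with $\breve\sigma_t$. The ridge regression identity $\langle v,(I+FF^\top)^{-1}v\rangle=\min_u\{\|v-Fu\|^2+\|u\|^2\}$ gives
\[
\tilde\sigma_t^2(x)=\min_{\alpha\in\Real^t}\Big\{\Big\|\varphi(x)-\sum_s\alpha_s\varphi(x_s)\Big\|^2+\lambda\sum_s\eta^{s-t}\alpha_s^2\Big\},
\]
and likewise for $\breve\sigma_t^2(x)$ with $\breve\varphi$ in place of $\varphi$. Expanding the square shows that the two objectives differ by at most $\varepsilon_m(1+\|\alpha\|_1)^2$. At the minimizer for $\breve\varphi$, Cauchy--Schwarz gives $\|\alpha\|_1^2\le\tau\sum_s\eta^{s-t}\alpha_s^2\le2\tau/\lambda$. Hence $\tilde\sigma_t^2(x)-\breve\sigma_t^2(x)\lesssim\tau\varepsilon_m$, and the first bound follows.

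\medskip\noindent\textbf{Second bound.}
Take $v_t=\varphi(x_t)$ and $a=\eta^2$, so that $A_t=U_t\preceq V_t$. Concavity of the logarithm, applied to each eigenvalue, gives $\log\det A_t'\ge aL_{t-1}$. By \eqref{eq:step},
\[
\sum_{t=1}^T\tilde\sigma_{t-1}^2(x_t)\lesssim L_T+(1-\eta^2)\sum_{t<T}L_t\le2\bar\gamma_T(1+2T/\tau),
\]
which is the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Inequality \eqref{eq:conf} also holds for $t=0$ with $\rho_0=\xi_0=0$, because $\tilde\mu_0=0$ and $|f_1(x)|\le B\tilde\sigma_0(x)$. Apply it at $x_{t+1}^*$ and at $x_{t+1}$, and use that $x_{t+1}$ maximizes $\tilde\mu_t+\beta_t\tilde\sigma_t$. This gives
\[
R_T\le2\sum_{t=0}^{T-1}\big(\beta_t\tilde\sigma_t(x_{t+1})+\rho_t+\xi_t\big).
\]
By $\beta_t\le\beta_T$, Cauchy--Schwarz and Lemma~\ref{lem:var}, we have $\sum_{t<T}\beta_t\tilde\sigma_t(x_{t+1})\lesssim\beta_T\sqrt{T\Lambda_T}$. Summing a geometric series gives
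\[
\sum_{t<T}\rho_t\le\sqrt{\frac\tau\lambda}\,\frac{B_T}{1-\sqrt\eta}\lesssim\tau^{3/2}B_T .
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{t<T}\xi_t\le\frac1\delta\sum_{t<T}\E\xi_t\lesssim R\sum_{t=1}^T\Big(\frac1{\sqrt t}+\frac1{\sqrt\tau}\Big)\lesssim R\sqrt{T(1+T/\tau)} .
\]
This term vanishes if $R=0$. If $R>0$, it is absorbed by $\beta_T\sqrt{T\Lambda_T}$, as follows. We have $R\lesssim\beta_T$ by \eqref{eq:gammalow}, and $T/\tau\lesssim\Lambda_T$ by \eqref{eq:tau} and \eqref{eq:gammalow}. Moreover $x_1$ maximizes $\tilde\sigma_0$, so Lemma~\ref{lem:var} gives $\Lambda_T\gtrsim\tilde\sigma_0^2(x_1)=\kappa\gtrsim1$. This proves \eqref{eq:main}.

To deduce \eqref{eq:original}, suppose first that $c<\tau-1$. Then $\eta^c\ge1/e$ by \eqref{eq:tau}, so the trivial bound $R_T\le2BT$ is at most $2e$ times the third term of \eqref{eq:original}.

Otherwise $\tau\le2c$, and $c\log(1/\eta)\ge1/2$ by \eqref{eq:tau}. Hence
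\[
\tau^{3/2}B_T\le4c^{3/2}B_T\sqrt{mc\log(1/\eta)},\qquad
\sqrt{T\Lambda_T}\le\sqrt{T\breve\gamma_T+mT^2\log(1/\eta)}+T\tau\sqrt{\varepsilon_m}.
\]
Since $\breve\gamma_t\ge0$, substituting these into \eqref{eq:main} gives \eqref{eq:original}. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

By \eqref{eq:gammalow} we have $g\gtrsim1$, so $\beta_T=O(\sqrt g)$. Since $\tau\le T$, we also have $\Lambda_T\le2gT/\tau$. Thus \eqref{eq:main} becomes
\[
R_T=O\big(gT(1-\eta)^{1/2}+B_T(1-\eta)^{-3/2}\big).
\]
Substituting the four values of $1-\eta$ gives the four bounds. \qed

\end{document}
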